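\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bc}{\mathbf{c}}

\title{Malleable Coding at Low Edit Cost:\\ The Exact Length Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memoryless finite-alphabet source $X^n$ is stored losslessly as a $q$-ary string, which is later edited into the codeword of a correlated version $Y^n$. Varshney, Kusuma, and Goyal showed that, for equal marginals and binary Hamming distance, updating with one edit requires a length exponential in $nH(Y|X)$. We determine the optimal exponent at low edit cost for block codes. The results hold for every source whose two versions do not determine each other, and for every edit distance generated by finitely many substring replacements that include the substitutions, such as the Hamming and Levenshtein distances. Let $C$ be the G\'acs--K\"orner common part of $X$ and $Y$. Length $q^{nR+o(n)}$ permits updates with $\lceil H(X|C)/R\rceil+\lceil H(Y|C)/R\rceil$ edits and, asymptotically, no fewer. With $M$ edits per source letter, the least rate is $\Theta\bigl(Mq^{(H(X|C)+H(Y|C))/M}\bigr)$ as $M\to0$, the source and the distance being fixed. For the Hamming distance we also find the leading constant. Under a mild condition on the source, the same results hold for zero-error variable-length codes.
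\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{A}{} lossless source code has to give distinct codewords to the likely source sequences, and its rate does not depend on which sequence receives which codeword. The assignment matters once the stored data are revised. If $X^n$ becomes $Y^n$ through a memoryless editing process, the codeword of $X^n$ must be rewritten into that of $Y^n$, and each edit of the medium has a cost.

Varshney, Kusuma, and Goyal~\cite{VKG08} called the trade-off between code length and this cost the \emph{palimpsest problem}, and related it to graph embedding. Their main quantitative result~\cite[Theorem~3]{VKG08} concerns binary codewords, the Hamming distance, and sources with $p_X=p_Y$. It says that if every typical update is to take one edit, the length must be at least about $2^{nH(Y|X)}$. They expected an exponential penalty for general sources too. The bound is not matched by a construction, and it does not address larger numbers of edits or other edit distances.

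We find the true exponent, and it is not governed by $H(Y|X)$. Let $q$ be the size of the storage alphabet, let $C$ be the G\'acs--K\"orner common part of $X$ and $Y$, and put
\[
\Gamma_X=H(X|C),\qquad \Gamma_Y=H(Y|C),\qquad \Gamma=\Gamma_X+\Gamma_Y ,
\]
with logarithms to base $q$. Assume $\Gamma>0$, which fails only when $X$ and $Y$ determine each other. Assume also that the edits are drawn from a finite list of substring replacements that includes the substitutions. For block codes of length $q^{nR+o(n)}$, the least number of edits per update is then asymptotically
\begin{equation}
\label{eq:intro1}
\lceil \Gamma_X/R\rceil+\lceil \Gamma_Y/R\rceil .
\end{equation}
If $M$ edits per source letter are allowed, the least rate is
\begin{equation}
\label{eq:intro2}
K^*(M)=\Theta\bigl(Mq^{\Gamma/M}\bigr)\qquad (M\to0),
\end{equation}
with constants that depend on the source and the distance. For the Hamming distance we determine $K^*(M)$ up to a factor $1+o(1)$. These statements also hold for the variable-length codes of~\cite{VKG08} under a mild condition on the source (Definition~\ref{def:regular}).

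If $p_{X,Y}$ has no zero entries, then $C$ is constant and $\Gamma=H(X)+H(Y)$. So at sufficiently low edit cost, such a source is as expensive to store as two independent versions with the same marginals, however rarely its letters are changed.

Simple codes attain (\ref{eq:intro1}) and (\ref{eq:intro2}); the work is in the converse. Insertions and deletions shift the symbols of a codeword, so two codewords cannot be compared position by position. We prove instead that two nearby strings always have an explicit common part, which can be computed from either string with little advice. Given this part, each edit can supply one free position to one string or to the other, but not to both. The source then forces the common part to carry little information beyond $C^n$.

\subsubsection*{Outline and Preview}
Section~\ref{sec:ex} illustrates the results on a binary source, Section~\ref{sec:bg} reviews earlier work, and Section~\ref{sec:ps} states the problem. Section~\ref{sec:constr} gives the codes. Section~\ref{sec:strings} constructs the common part of two strings (Proposition~\ref{prop:structure}). Section~\ref{sec:main} proves (\ref{eq:intro1}) in Theorem~\ref{thm:bounded}, (\ref{eq:intro2}) in Theorem~\ref{thm:linear}, and the Hamming constant in Theorem~\ref{thm:hamming}. Section~\ref{sec:disc} describes what remains open.

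\section{Simple Examples}
\label{sec:ex}
Let $X$ be a fair bit, and let $Y$ differ from it with probability $p\in(0,\frac12)$. Storage is binary and edits are substitutions. The first two schemes appear in~\cite{VKG08}, where the second is attributed to Gallager.

\paragraph{Store the source itself} The length is $n$, and an update takes $np$ edits on average.

\paragraph{Store an indicator} Each sequence is given its own word of weight one. The length is $2^n$, and an update takes at most two edits.

\paragraph{Store a sparse word} Each sequence is given its own word of weight $r$ and length $N$, where $\binom Nr\ge2^n$. An update takes at most $2r$ edits. Fixed $r$ needs $N\approx2^{n/r}$. Taking $2r=nM$ with $M$ small needs $N/n\approx\frac{M}{2e}2^{2/M}$.

The last two schemes ignore the correlation, so they look wasteful. Counting the words within distance $nM$ of the old codeword only shows that the rate is at least of order $M2^{H(Y|X)/M}$. For $p=0.01$ this exponent is about $0.08/M$, against $2/M$ for sparse words. We will show that for every fixed $p$, sparse words are optimal as $M\to0$, including the factor $1/(2e)$.

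\section{Background}
\label{sec:bg}

\subsection{Malleable and Stable Source Codes}
The embedding formulation of~\cite{VKG08} is also presented in~\cite{VKG09,VKG16}. In a companion problem~\cite{VKGreuse}, the two codewords must share a fixed prefix. There the G\'acs--K\"orner common information limits the length of the prefix when both rates are at entropy. That is the closest earlier use of the common part in this subject. In our problem the reused symbols are not designated in advance, and the rates are far above entropy.

Montanari and Mossel~\cite{MM08} constructed compressors that are Lipschitz in the Hamming distance. Efficient updates of a few message symbols have been studied for source codes~\cite{VT19} and for channel codes~\cite{MCW13}. The most recent converse we know of is due to Wen and Gohari~\cite{WG26}. They consider binary encoders that send any two sequences within Hamming distance $nd_1$ to codewords within distance $nd_2$, and they compare degrees and clique numbers of the source and codeword graphs. As $d_2\to0$, their bounds force a rate exponential in $1/d_2$, with a coefficient that vanishes with $d_1$. Our results raise the coefficient to $2H(X)$ for every fixed $d_1>0$ (Remark~\ref{rem:stable}).

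\subsection{Common Information}
G\'acs and K\"orner~\cite{GK73} showed that, to first order, $C^n$ is all that can be extracted from both $X^n$ and $Y^n$. We need a quantitative form, Lemma~\ref{lem:contraction}, which is not new. It belongs to the hypercontractivity theory of Ahlswede and G\'acs~\cite{AG76}. Its entropy version for constant $C$ was proved by Makarychev and Makarychev~\cite{MM05}, building on work of Romashchenko. Bogdanov and Mossel~\cite{BM10} used hypercontractivity to bound the probability that functions of two correlated sequences agree exactly. Our task is to bring such tools to bear on strings that agree only up to edits.

\subsection{Edit Distance}
The Levenshtein distance does not embed into $\ell_1$ with bounded distortion~\cite{KN06}, and even a constant distortion would change the exponent in (\ref{eq:intro2}). We therefore work with alignments directly. The parses in Section~\ref{sec:strings} use the familiar device of following a diagonal until the first mismatch~\cite{LV88}. Greedy alignments of this kind also underlie the encodings of Kociumaka, Porat, and Starikovskaya~\cite{KPS21}.

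\section{Problem Statement}
\label{sec:ps}
The storage alphabet $\V$ has $q\ge2$ symbols, one of which is called $0$. Logarithms and entropies, including the binary entropy function $h$, are to base $q$. A string $a$ has length $\ell(a)$ and symbols $a[1],a[2],\ldots$.

\begin{defn}
\label{def:local}
Let $\mathcal R\subset\V^*\times\V^*$ be a finite symmetric set of rules that contains every pair of distinct single symbols. An \emph{edit} replaces one occurrence of a substring $u$ by $v$, for some $(u,v)\in\mathcal R$. The least number $d(a,b)\in\{0,1,\ldots,\infty\}$ of edits that turn $a$ into $b$ is a \emph{local edit distance}. We write $w$ for the greatest length of a string in a rule.
\end{defn}

Substitutions alone give the Hamming distance, which is infinite between strings of unequal length. Adding insertions and deletions gives the Levenshtein distance. Adjacent transpositions and bursts of bounded length may be added too.\footnote{The extended Hamming distance, which adds the difference in length to the number of mismatches, lies between the Levenshtein and Hamming distances. Theorems~\ref{thm:bounded} and~\ref{thm:linear} therefore hold for it as well.}

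Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with values in a finite set $\W\times\W$. Form the bipartite graph that joins $x$ on the left to $y$ on the right whenever $p_{X,Y}(x,y)>0$. The \emph{common part} $C$ is the connected component containing the edge $(X,Y)$. It is a function of either version, say $C=\pi_X(X)=\pi_Y(Y)$. We define $\Gamma_X,\Gamma_Y,\Gamma$ as in Section~\ref{sec:intro}, assume $\Gamma>0$ throughout, and put $\tau=\Gamma_X/\Gamma$.

A \emph{code} consists of encoders $f_X,f_Y:\W^n\to\V^*$ and a decoder $f_D:\V^*\to\W^n$. With $A=f_X(X^n)$ and $B=f_Y(Y^n)$, its rates, malleability cost, and error probability are
\[
K=\tfrac1n\E\,\ell(A),\qquad L=\tfrac1n\E\,\ell(B),\qquad M=\tfrac1n\E\,d(A,B),
\]
\[
\Delta=\max\bigl\{\Pr[f_D(A)\ne X^n],\ \Pr[f_D(B)\ne Y^n]\bigr\}.
\]
We also use the totals $N=n\max(K,L)$ and $D=nM$. As in~\cite{VKG08}, there are two versions of the problem.

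\subsubsection*{Block Codes} Each encoder produces strings of a single length.

\subsubsection*{Variable-length Codes} One prefix-free encoder $f_X=f_Y$ serves both versions, and $\Delta=0$.

\begin{defn}
In either version, $(K_1,L_1,M_1)$ is \emph{achievable} if for every $\epsilon>0$ and all large $n$ some code has $K\le K_1+\epsilon$, $L\le L_1+\epsilon$, $M\le M_1+\epsilon$, and $\Delta\le\epsilon$. Let $K^*(M)$ be the infimum of the $K$ for which $(K,K,M)$ is achievable.
\end{defn}

Every code satisfies $|K-L|\le wM$, so little is lost by taking the two rates equal.

\begin{defn}
For $0<R\le\infty$, a sequence of codes is \emph{$R$-admissible} if $\Delta_n\to0$ and $\limsup\frac1n\log N_n\le R$. Let $D^*(R)$ be the infimum of $\limsup D_n$ over such sequences.
\end{defn}

Our lower bounds hold for all codes. To attain them with a single encoder, we need a condition on the source.

\begin{defn}
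\label{def:regular}
The source is \emph{regular} if $p_X\ne p_Y$, or if $p_X=p_Y$ and $\pi_X=\pi_Y$.
\end{defn}

A source is regular if $C$ is constant, and also if every letter has a positive probability of being left unchanged. \emph{All statements about $K^*$ and $D^*$, and all claims of achievability, refer to block codes for any source with $\Gamma>0$, and to variable-length codes for any regular source with $\Gamma>0$.} Remark~\ref{rem:regular} shows that regularity cannot be dropped. Unspecified constants depend only on the source and the edit distance.

\section{Source Coding with Sparse Words}
\label{sec:constr}
We extend the third example of Section~\ref{sec:ex} by writing the common part in a header. Let $V(N',r)=\sum_{i\le r}\binom{N'}i(q-1)^i$ be the number of words of length $N'$ and weight at most $r$, and let $\lambda_n=\lceil n\log|\W|\rceil+1$.

\begin{prop}
\label{prop:code}
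For every $\epsilon>0$ there is a $\nu>0$ such that the following holds for all large $n$. If integers $N',r,s\ge0$ satisfy
\begin{equation}
\label{eq:volume}
V(N',r)\ge q^{n(1+\epsilon)\Gamma_X},\qquad V(N',s)\ge q^{n(1+\epsilon)\Gamma_Y},
\end{equation}
then some code has $\Delta=0$, all codewords of length $N'+\lambda_n$, and $D\le(r+s)(1+q^{-\nu n})$ under every local edit distance. For a regular source one can take $f_X=f_Y$.
\end{prop}
\begin{IEEEproof}
Call $x^n$ \emph{$X$-typical} if it has positive probability and
\[
\Pr[X^n=x^n\mid C^n=\bc]\ge q^{-n(1+\epsilon/2)\Gamma_X},\qquad\text{where }\bc=(\pi_X(x_i))_{i\le n}.
\]
For each $\bc$ there are at most $T_X=\lfloor q^{n(1+\epsilon/2)\Gamma_X}\rfloor$ such sequences. The probability that $X^n$ is not $X$-typical is exponentially small by Hoeffding's inequality, and is zero if $\Gamma_X=0$. Define $Y$-typical sequences and $T_Y$ in the same way.

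By symmetry assume $\Gamma_X\le\Gamma_Y$, so that $\Gamma_Y>0$. For large $n$ we have $V(N',r)\ge T_X$ and $V(N',s)\ge2T_Y\ge T_X+T_Y$. Hence there are disjoint sets $\mathcal B_X,\mathcal B_Y\subset\V^{N'}$ of sizes $T_X,T_Y$ whose words have weight at most $r$ and $s$, respectively.

A codeword consists of one flag symbol, a header of length $\lambda_n-1$, and a body of length $N'$. The encoder $f_X$ gives an $X$-typical sequence the flag $0$, a header naming $\bc$, and a body in $\mathcal B_X$ that identifies the sequence given $\bc$. Any other sequence gets a fixed nonzero flag, a header naming the sequence itself, and the zero body. The encoder $f_Y$ is the same with $\mathcal B_Y$ in place of $\mathcal B_X$. Since these sets are disjoint, one decoder inverts both encoders.

If both versions are typical, their codewords differ only in the body, in at most $r+s$ places. Any two codewords differ in at most $\lambda_n+2(r+s)$ places. Since $r+s\ge1$, the bound on $D$ follows.

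Now let the source be regular. If $p_X\ne p_Y$, require also that the type of a typical sequence be within $\ell_1$ distance $\|p_X-p_Y\|_1/3$ of the corresponding marginal. Atypicality remains exponentially unlikely. No sequence is now typical in both senses, so one encoder can apply whichever rule is appropriate. If $p_X=p_Y$ and $\pi_X=\pi_Y$, the two notions of typicality and the two headers coincide. We then use the encoder with the smaller weight bound for both versions.
\end{IEEEproof}

\section{Common Parts of Nearby Strings}
\label{sec:strings}
This section involves no probability. Fix a local edit distance $d$.

\subsection{Alignments and Parses}
\begin{lem}
\label{lem:align}
If $d(a,b)=t<\infty$, there are factorizations into possibly empty strings
\begin{equation}
\label{eq:align}
a=g_0u_1g_1\cdots u_jg_j,\qquad b=g_0v_1g_1\cdots v_jg_j
\end{equation}
with $j\le t$, $\sum_i\ell(u_i)\le wt$, and $\sum_i\ell(v_i)\le wt$.
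\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:align}.
\end{IEEEproof}

We call (\ref{eq:align}) an \emph{alignment}. A symbol of $g_i$ at position $x$ of $a$ is at position $x+\eta_i$ of $b$, where $\eta_i=\sum_{l\le i}(\ell(v_l)-\ell(u_l))$ and $\eta_0=0$.

Now fix a reference string $z$. Outside its range, set $z[x]$ equal to a symbol not in $\V$.

\begin{defn}
A \emph{parse} of $a$ consists of positions $x_1<\cdots<x_k$ of $a$, called \emph{breakpoints}, and integers $\sigma_0=0,\sigma_1,\ldots,\sigma_k$, called \emph{shifts}, with the following property. If exactly $i$ breakpoints lie strictly to the left of a position $x$ of $a$, then
\begin{equation}
\label{eq:parse}
x\text{ is a breakpoint}\iff a[x]\ne z[x+\sigma_i].
\end{equation}
\end{defn}

Thus $a$ is copied from $z$ at some shift, and the shift may change only after the copy has made a mistake. We will use both directions of (\ref{eq:parse}).

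\begin{lem}
\label{lem:parse}
If $d(a,z)=t<\infty$, then $a$ has a parse with $k\le(w+1)t$ and $\sum_i|\sigma_i-\sigma_{i-1}|\le2wt$.
\end{lem}
\begin{IEEEproof}
Align $a$ with $z$ by Lemma~\ref{lem:align}. Scan $a$ from the left, starting with shift $0$. At each mismatch declare a breakpoint, and if it lies in $u_ig_i$, set the shift to $\eta_i$. There is no breakpoint in $g_0$ and at most one in each later $g_i$, so $k\le j+\sum_i\ell(u_i)$. The shifts are values $\eta_i$ taken along nondecreasing indices, so their total variation is at most $\sum_i|\ell(v_i)-\ell(u_i)|\le2wt$.
\end{IEEEproof}

\subsection{Extracting the Common Part}
For the binary Hamming distance, the common part of $a$ and $b$ is easy to name: it is the set of positions at which both differ from $z$. Each of the $d(a,b)$ remaining differences belongs to $a$ alone or to $b$ alone. In general, matching pieces of $a$ and $b$ may be copied from different places in $z$, and there can be far more than $d(a,b)$ unshared breakpoints. The next proposition shows that at most $d(a,b)$ of them are free.

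\begin{prop}
\label{prop:structure}
There is a constant $c_1=c_1(q,w)$ with the following property. For every $z$, one can assign a \emph{pattern} $S$ and a list of integers $m$ to each pair $(a,b)$ of strings at finite distance from $z$, so that:
\begin{enumerate}
\item[(i)] In a fixed prefix-free code, $S$ has length at most $c_1(1+d(a,z)+d(b,z))$.
\item[(ii)] The list $m$ is a function of $(S,a)$, and also a function of $(S,b)$.
\item[(iii)] The pattern determines $\ell(a)$, $\ell(b)$, and integers $r,s\ge0$ with $r+s\le d(a,b)$. Among the pairs with given $(S,m)$, the string $a$ takes at most $\binom{\ell(a)}r$ values and $b$ takes at most $\binom{\ell(b)}s$ values.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
For each string at finite distance from $z$, fix one parse as in Lemma~\ref{lem:parse}. In particular, the parse of $a$ does not depend on $b$. For each pair $(a,b)$, fix an alignment (\ref{eq:align}) as in Lemma~\ref{lem:align}.

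\emph{Step 1: the pattern.} Let $S$ record the following data.
\begin{itemize}
\item For each of $a$ and $b$: its length minus $\ell(z)$, the increments of its shifts, and the symbols at its breakpoints, in order.
\item The number $j$, the lengths of all the $u_i$ and $v_i$, and which of their symbols are breakpoints.
\item For each $g_i$, a left-to-right list with one entry for every symbol of $g_i$ that is a breakpoint of $a$ or of $b$. The entry says only ``$a$'', ``$b$'', or ``both''.
\end{itemize}
The lengths of the $g_i$ and the positions within them are not recorded. Put $t=d(a,z)+d(b,z)$, so that $d(a,b)\le t$. By Lemmas~\ref{lem:align} and~\ref{lem:parse}, $S$ is a list of $O(1+t)$ integers whose absolute values sum to $O(1+t)$. Writing them in unary, with signs and with the length of each sublist, proves (i).

\emph{Step 2: events.} Segment $0$ of the alignment is $g_0$, and segment $i\ge1$ consists of $u_i$, $v_i$, and $g_i$. The \emph{events} of a segment are, in this order, the breakpoints in $u_i$, the breakpoints in $v_i$, and the listed symbols of $g_i$, each group being read from left to right. An event is \emph{owned} by whichever of $a$ and $b$ has a breakpoint there, possibly by both.

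The \emph{location} of an event in $g_i$ is its position in $a$. The location of an event in $u_i$ or $v_i$ is $\ell(g_0u_1\cdots g_{i-1}u_i)$, the position of $a$ just before $g_i$. We begin segment $0$ with a dummy event at location $0$, which is owned by both strings but is not a breakpoint.

The pattern determines the sequence of events, their owners, and the numbers $\eta_i$. For each owner of a nondummy event, it also determines the rank of the corresponding breakpoint in the owner's parse, and the difference between the position of that breakpoint and the location of the event. This gives the first of two facts.

\smallskip\noindent
(F1) \emph{Given $S$, the string $a$ determines the locations of the events it owns, and these locations determine $a$. The same holds for $b$.}

\smallskip\noindent
(F2) \emph{Suppose that an event has only one owner and is not first in its segment. Given $S$, its location $x'$ is determined by the location $x$ of the preceding event.}

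\smallskip
To prove (F2), note that $x'=x$ if the event lies in $u_i$ or $v_i$. Suppose that it lies in $g_i$. Every position $y$ of $a$ with $x<y\le x'$ then lies in $g_i$, so $a[y]=b[y+\eta_i]$. Over this range, the parse of $a$ uses a single shift $\sigma$ and the parse of $b$ uses a single shift $\sigma'$. Both are found from $S$ by counting earlier breakpoints. For $x<y<x'$ neither string has a breakpoint, so (\ref{eq:parse}) gives
\[
z[y+\sigma]=a[y]=b[y+\eta_i]=z[y+\eta_i+\sigma'].
\]
At $y=x'$ exactly one string has a breakpoint, so exactly one of the two outer equalities fails. Therefore
\[
x'=\min\{y>x:\ z[y+\sigma]\ne z[y+\eta_i+\sigma']\},
\]
which involves only $z$, $S$, and $x$.

\emph{Step 3: the common part.} Call a segment an \emph{$a$-segment} if it has a first event and that event is owned by $a$ alone. In such a segment, call the maximal initial run of events owned by $a$ alone \emph{private}. Define $b$-segments and their private events symmetrically. All other events are \emph{shared}. Let $m$ list the locations of the shared events, and let $r$ and $s$ count the $a$-segments and the $b$-segments. This classification is determined by $S$. Segment $0$ is of neither kind, so $r+s\le j\le d(a,b)$.

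Suppose that $(S,a)$ determines the location of some event. It then determines the location of the next event in the segment, by (F1) if $a$ owns that event and by (F2) otherwise. So $(S,a)$ determines all locations in a segment from the first event owned by $a$ onward. Any events before that one are owned by $b$ alone, and are private; the same is true of all events in a segment where $a$ owns none. Hence $(S,a)$ determines $m$. The same argument applies to $b$, which proves (ii).

Finally, fix $(S,m)$. Consider the positions in $a$ of the first events of the $a$-segments. They form an $r$-element subset of $\{1,\ldots,\ell(a)\}$, and they increase with the segment. By (F2), this subset determines the locations of all private events owned by $a$. The other events owned by $a$ are listed in $m$. By (F1), the subset therefore determines $a$. The same argument applies to $b$, which proves (iii).
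\end{IEEEproof}

\section{General Characterizations}
\label{sec:main}

\subsection{From Sources to Strings}
Two properties of the source are needed. The first supplies a reference string. Below, $\bc$ is any value of $C^n$ with positive probability.

\begin{lem}
\label{lem:center}
There is a constant $\kappa$, depending only on the source, with the following property. Let $f,f'$ map $\W^n$ into any space with a metric $\rho$, which may take the value $\infty$. For every $\bc$ there is a point $z$ with
\[
\E[\rho(f(X^n),z)\mid\bc]\le\kappa\,\E[\rho(f(X^n),f'(Y^n))\mid\bc].
\]
\end{lem}
\begin{IEEEproof}
Fix a component $\gamma$, and let $\mu=p_{X|C=\gamma}$. Start from $\mu$ and apply the channels $p_{Y|X}$ and $p_{X|Y}$ alternately. The successive $X$-letters form a stationary Markov chain. It is irreducible because $\gamma$ is connected, and aperiodic because it can stay in place. So for some $k$, which can be taken the same for all $\gamma$, the joint law $J$ of two $X$-letters that are $k$ rounds apart satisfies $J\ge\frac12\mu\otimes\mu$. Then $J'=2J-\mu\otimes\mu$ is a probability distribution with both marginals equal to $\mu$.

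Draw $(\xi,\xi')\sim J'$ and, independently, $\xi''\sim\mu$. Let $(W_0,W_1,W_2)$ be $(\xi,\xi',\xi'')$ or $(\xi'',\xi,\xi')$, each with probability $\frac12$. Both $(W_0,W_1)$ and $(W_1,W_2)$ have law $J$, while $(W_0,W_2)$ has law $\mu\otimes\mu$. Join $W_0$ to $W_1$, and $W_1$ to $W_2$, by paths of the alternating chain conditioned on their endpoints. The result is a path of $4k$ steps with independent endpoints, in which each step joins an $X$-letter and a $Y$-letter with joint law $p_{X,Y|C=\gamma}$.

Do this independently for the $n$ components named by $\bc$, and apply $f$ and $f'$ alternately along the resulting path of sequences. The triangle inequality gives
\[
\E[\rho(f(X^n),f(\tilde X^n))\mid\bc]\le4k\,\E[\rho(f(X^n),f'(Y^n))\mid\bc],
\]
where $\tilde X^n$ is a conditionally independent copy of $X^n$. Some value $z$ of $f(\tilde X^n)$ does at least as well as the average.
\end{IEEEproof}

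\begin{lem}[cf.~\cite{AG76,MM05}]
\label{lem:contraction}
There is a $\theta\in(0,1]$, depending only on the source, such that every function $U$ of $(X^n,Y^n)$ satisfies
\begin{equation}
\label{eq:gk}
\theta H(U|C^n)\le H(U|X^n)+H(U|Y^n),
\end{equation}
and all sets $F,G\subseteq\W^n$ satisfy
\begin{equation}
\label{eq:sse}
\Pr[X^n\in F,\,Y^n\in G\mid\bc]^{2-\theta}\le\Pr[X^n\in F\mid\bc]\,\Pr[Y^n\in G\mid\bc].
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:contraction}.
\end{IEEEproof}

\begin{prop}
\label{prop:side}
There is a constant $c_2$ with the following property. For any encoders with $D<\infty$, there is a function $U$ of $(X^n,Y^n)$ with
\[
H(U|C^n)\le c_2(1+D)
\]
such that $(C^n,U)$ determines $\ell(A)$, $\ell(B)$, and integers $r,s\ge0$ with $r+s\le d(A,B)$. Given $(C^n,U)$, the codeword $A$ has at most $\binom{\ell(A)}r$ possible values and $B$ has at most $\binom{\ell(B)}s$.
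\end{prop}
\begin{IEEEproof}
Lemma~\ref{lem:center} gives a string $z=z(C^n)$ with $\E\,d(A,z)\le\kappa D$, and hence $\E\,d(B,z)\le(\kappa+1)D$. Let $U=(S,m)$ be assigned to $(A,B)$ by Proposition~\ref{prop:structure} with this reference. By part (i),
\[
H(S|C^n)\le c_1\bigl(1+(2\kappa+1)D\bigr).
\]
Since $X^n$ determines $C^n$, $z$, and $A$, part (ii) gives $H(U|X^n)=H(S|X^n)\le H(S|C^n)$. Likewise $H(U|Y^n)\le H(S|C^n)$. The entropy bound now follows from (\ref{eq:gk}), and the rest is part (iii).
\end{IEEEproof}

\subsection{A Bounded Number of Edits}
For $R=\infty$, which places no limit on the length, read $\lceil x/R\rceil$ as $1$ if $x>0$ and as $0$ if $x=0$.

\begin{thm}
\label{thm:bounded}
Consider a local edit distance and a source with $\Gamma>0$, assumed regular in the variable-length case. For $0<R\le\infty$,
\[
D^*(R)=\lceil\Gamma_X/R\rceil+\lceil\Gamma_Y/R\rceil .
\]
Moreover, if an $R$-admissible sequence has $\Pr[d(A,B)\le t]\to1$ for a constant $t$, then $t\ge D^*(R)$.
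\end{thm}
\begin{IEEEproof}
Write $r^*=\lceil\Gamma_X/R\rceil$ and $s^*=\lceil\Gamma_Y/R\rceil$.

\emph{Achievability.} The case $R=\infty$ follows from the case $R=\Gamma$, so let $R$ be finite. Take $N'=\lceil q^{n(1+2\epsilon)R}\rceil$. We have $V(N',0)=1$ and $V(N',r)\ge(N'/r)^r$ for $1\le r\le N'$. Hence (\ref{eq:volume}) holds with $r^*,s^*$ for large $n$. Apply Proposition~\ref{prop:code}, and let $\epsilon\to0$ sufficiently slowly with $n$.

\emph{Converse.} Take an $R$-admissible sequence with $D_n$ bounded, and let $U,r,s$ be as in Proposition~\ref{prop:side}. We claim that $\Pr[r<r^*]\to0$. This is trivial if $\Gamma_X=0$. Otherwise, suppose first that $R$ is finite, and choose $\epsilon>0$ with $(r^*-1)(R+\epsilon)+2\epsilon<\Gamma_X$. Each of the events
\[
f_D(A)=X^n,\qquad \ell(A)\le q^{n(R+\epsilon)},\qquad p(U|C^n)\ge q^{-n\epsilon},\qquad p(X^n|C^n)\le q^{-n(\Gamma_X-\epsilon)}
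\]
has probability tending to one. For the second and third this is Markov's inequality, using $H(U|C^n)=O(1)$. For the fourth it is the law of large numbers.

Fix $C^n$, and suppose that all four events occur and $r<r^*$. There are at most $q^{n\epsilon}$ possible values of $U$. For each, there are at most $q^{n(r^*-1)(R+\epsilon)}$ possible values of $A$, and hence of $X^n$. The total conditional probability of these values is at most
\[
q^{n[(r^*-1)(R+\epsilon)+2\epsilon-\Gamma_X]}\to0 .
\]
If $R=\infty$, then $r<r^*$ means $r=0$, so $(C^n,U)$ determines $A$. The same count then applies without the second event. This proves the claim. By symmetry $\Pr[s<s^*]\to0$, and so
\begin{equation}
\label{eq:whp}
\Pr[d(A,B)\ge r^*+s^*]\to1 .
\end{equation}
In particular $\liminf D_n\ge r^*+s^*$.

For the last assertion, choose $T_n\to\infty$ with $T_n\Pr[d(A,B)>t]\le1$. The metric $\rho=\min(d,T_n)$ has $\E\,\rho(A,B)\le t+1$. By Lemma~\ref{lem:center}, there is a $z=z(C^n)$ for which $\E\,\rho(A,z)$ and $\E\,\rho(B,z)$ are bounded in $n$. Let $\tilde A=A$ if $d(A,z)<T_n$ and $\tilde A=z$ otherwise, and define $\tilde B$ likewise. These are functions of $X^n$ and $Y^n$, respectively. Since $d(\tilde A,\tilde B)\le\rho(A,z)+\rho(B,z)$, their expected distance is bounded. By Markov's inequality, $(\tilde A,\tilde B)=(A,B)$ with probability tending to one. The argument above therefore applies to $(\tilde A,\tilde B)$, and gives (\ref{eq:whp}) for $(A,B)$ as well.
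\end{IEEEproof}

The converse is equally valid along any subsequence of block lengths. Since $D^*(R)\ge\Gamma/R$, a bounded number of edits forces exponential length for every source with $\Gamma>0$, as anticipated in~\cite{VKG08}. In the setting of~\cite[Theorem~3]{VKG08}, the result takes the following form.

\begin{cor}
\label{cor:stationary}
Let $p_X=p_Y$ and $H(Y|X)>0$. For block codes and an integer $t\ge2$, the least $R$ with $D^*(R)\le t$ is $H(X|C)/\lfloor t/2\rfloor$. One edit is insufficient at any length. In particular, for large $n$ the joint typicality graph of~\cite{VKG08} is not a subgraph of any hypercube.
\end{cor}
\begin{IEEEproof}
Here $\Gamma_X=\Gamma_Y\ge H(Y|X)>0$, so $D^*(R)=2\lceil\Gamma_X/R\rceil\ge2$. Suppose that the graph embeds in a hypercube for infinitely many $n$. The pair $(X^n,Y^n)$ is jointly typical with probability tending to one, so the embeddings give codes with $\Delta_n\to0$ and $\Pr[d(A,B)\le1]\to1$. This contradicts Theorem~\ref{thm:bounded} with $R=\infty$.
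\end{IEEEproof}

Thus, when $p_X=p_Y$ and $C$ is constant, the indicator code on typical sequences has the optimal exponent for two edits, and a third edit does not improve it.

\subsection{A Growing Number of Edits}
For $M>0$ define, with $0^0=1$,
\[
K_0(M)=\frac{\tau^\tau(1-\tau)^{1-\tau}}{e(q-1)}\,Mq^{\Gamma/M}.
\]

\begin{thm}
\label{thm:linear}
For every local edit distance and every source with $\Gamma>0$, there is a constant $c_0$ such that every code with finite $M$, at every block length, satisfies
\begin{equation}
\label{eq:finite}
\Gamma\le M\log\Bigl(1+\frac{K+L}M\Bigr)+c_0\Bigl(M+\frac1n\Bigr)+2\Delta\log|\W| .
\end{equation}
(The first term on the right is $0$ if $M=0$.) For block codes, and for variable-length codes if the source is regular,
\begin{equation}
\label{eq:theta}
\tfrac12M\bigl(q^{\Gamma/M-c_0}-1\bigr)\le K^*(M)\le(1+o(1))K_0(M)\qquad(M\to0).
\end{equation}
Hence $K^*(M)=\Theta(Mq^{\Gamma/M})$.
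\end{thm}
\begin{IEEEproof}
\emph{Converse.} Fano's inequality gives
\begin{equation}
\label{eq:fano}
n\Gamma_X=H(X^n|C^n)\le H(A|C^n)+\log2+n\Delta\log|\W| ,
\end{equation}
and Proposition~\ref{prop:side} gives
\[
H(A|C^n)\le c_2(1+nM)+\E\log\binom{\ell(A)}r .
\]
The corresponding bounds hold for $Y$, $B$, and $s$. If $M=0$, then $r=s=0$ and (\ref{eq:finite}) follows. Otherwise put $\xi=M/(K+L+M)\le1$. From $\binom lr\xi^r\le(1+\xi)^l\le e^{\xi l}$ and $\E(r+s)\le nM$ we obtain
\[
\E\log\left[\binom{\ell(A)}r\binom{\ell(B)}s\right]\le nM\log\frac1\xi+\xi n(K+L)\log e\le nM\log\frac e\xi .
\]
Adding these inequalities proves (\ref{eq:finite}). Its right side is continuous and nondecreasing in $K$, $L$, and $M$. So every achievable triple satisfies
\begin{equation}
\label{eq:outer}
\Gamma\le M\log\Bigl(1+\frac{K+L}M\Bigr)+c_0M,
\end{equation}
which gives the lower bound in (\ref{eq:theta}).

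\emph{Achievability.} For a parameter $\Lambda>0$, set
\[
M_X=\frac{\Gamma_X}{\Lambda-\log\tau},\qquad M_Y=\frac{\Gamma_Y}{\Lambda-\log(1-\tau)},\qquad M=M_X+M_Y,
\]
where a fraction with numerator zero is zero. As $\Lambda\to\infty$, $M$ decreases continuously to $0$. Expanding in $1/\Lambda$ shows that $M_X/M\to\tau$ and $\Gamma/M=\Lambda+h(\tau)+o(1)$. Fix $\epsilon'>0$ and let
\[
K'=(1+\epsilon')\frac{Mq^\Lambda}{e(q-1)}=(1+\epsilon'+o(1))K_0(M).
\]
Take $N'=\lfloor nK'\rfloor$, $r=\lfloor nM_X\rfloor$, and $s=\lfloor nM_Y\rfloor$. Suppose $\Gamma_X>0$. Using $h(\alpha)\ge\alpha\log(1/\alpha)+\alpha(1-\alpha)\log e$, we find for large $\Lambda$ that
\begin{align*}
\liminf_{n\to\infty}\tfrac1n\log V(N',r)&\ge K'h(M_X/K')+M_X\log(q-1)\\
&\ge M_X\Bigl[\log\frac{e(q-1)K'}{M_X}-\frac M{K'}\log e\Bigr]\\
&=M_X\bigl[\Lambda-\log\tau+\log(1+\epsilon')+o(1)\bigr]>\Gamma_X .
\end{align*}
If $\Gamma_X=0$, the first condition in (\ref{eq:volume}) holds trivially. The same reasoning applies to $Y$. So for each large $\Lambda$, (\ref{eq:volume}) holds for some $\epsilon>0$ and all large $n$. Proposition~\ref{prop:code} gives $K^*(M)\le K'+\log|\W|$. Since $K_0(M)\to\infty$ and $\epsilon'$ is arbitrary, the upper bound follows.
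\end{IEEEproof}

Inverting (\ref{eq:theta}), the least malleability cost at rate $K$ is
\[
\frac{\Gamma}{\log K+\log\log K+O(1)}\qquad(K\to\infty).
\]
The same exponent governs the range between Theorems~\ref{thm:bounded} and~\ref{thm:linear}.

\begin{cor}
In the setting of Theorem~\ref{thm:bounded}, let $t_n\to\infty$ with $t_n=o(n)$. Every sequence of codes with $\Delta_n\to0$ and $D_n\le t_n$ has
\[
\log(N_n/t_n)\ge(1+o(1))\,n\Gamma/t_n,
\]
and some such sequence attains equality.
\end{cor}
\begin{IEEEproof}
By (\ref{eq:finite}), $n\Gamma-o(n)\le t_n\log(1+2N_n/t_n)$, which gives the bound. To attain it, use Proposition~\ref{prop:code} with $r=\lfloor\tau(t_n-1)\rfloor$, $s=\lfloor(1-\tau)(t_n-1)\rfloor$, and $N'=\lceil t_nq^{(1+2\epsilon)n\Gamma/t_n}\rceil$. Condition (\ref{eq:volume}) follows from $V(N',r)\ge(N'/t_n)^r$ and the same bound for $s$. Also $\lambda_n=o(N')$. Let $\epsilon\to0$ slowly.
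\end{IEEEproof}

\begin{rem}
By (\ref{eq:outer}), $M=0$ is not achievable at finite rates when $\Gamma>0$. This disagrees with the statement in~\cite[Section~VI-A]{VKG08} that $(3,3,0)$ is achievable for a noisy typewriter. The Cartesian graph power used there joins only blocks that differ in one letter, whereas a typical update changes about half of the letters.
\end{rem}

\subsection{The Leading Constant for Hamming Distance}
When only substitutions are allowed, positions can be treated one at a time, and the constant-factor gap in (\ref{eq:theta}) can be closed.

\begin{thm}
\label{thm:hamming}
For the Hamming distance and a source with $\Gamma>0$, assumed regular in the variable-length case,
\[
K^*(M)=(1+o(1))\,\frac{\tau^\tau(1-\tau)^{1-\tau}}{e(q-1)}\,Mq^{\Gamma/M}\qquad(M\to0).
\]
\end{thm}
\begin{IEEEproof}
Only the lower bound remains. Fix a small $M$. By (\ref{eq:theta}), we can choose a code whose rate $\hat K$, cost $\hat M$, block length, and error probability satisfy
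\[
\hat K\le K^*(M)+1\le2K_0(M),\qquad \hat M\le M+M^3,\qquad \tfrac1n\log2+\Delta\log|\W|\le M^2 .
\]
Since the cost is finite, Lemma~\ref{lem:center} shows that, given $\bc$, both codewords almost surely have one length $\ell(\bc)$. For a quantity $F$ that depends on $\bc$ and on a position $i$, write
\[
\langle F\rangle=\frac1n\sum_{\bc}p(\bc)\sum_{i\le\ell(\bc)}F(\bc,i).
\]
Let $\delta=\Pr[A[i]\ne B[i]\mid\bc]$. Then $\langle1\rangle=\hat K$ and $\langle\delta\rangle=\hat M$. We use the function $\phi(x)=x\log(e(q-1)/x)$, which is increasing and concave on $[0,1]$.

\emph{Step 1: one position.} Fix $(\bc,i)$, and apply Lemma~\ref{lem:center} to the symbols $A[i],B[i]$ with the discrete metric. It gives a symbol $v$ for which both $\alpha=\Pr[A[i]\ne v\mid\bc]$ and $\beta=\Pr[B[i]\ne v\mid\bc]$ are at most $(\kappa+1)\delta$. By (\ref{eq:sse}),
\[
\delta\le\alpha+\beta\le\delta+2\Pr[A[i]\ne v,\,B[i]\ne v\mid\bc]\le\delta+O(\delta^{1+\theta/2}).
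\]
Thus $\alpha+\beta=\omega\delta$ with $1\le\omega\le1+O(\delta^{\theta/2})$. Put $\delta_X=\alpha/\omega$ and $\delta_Y=\beta/\omega$, so that $\delta_X+\delta_Y=\delta$. Then
\[
H(A[i]\mid\bc)\le h(\alpha)+\alpha\log(q-1)\le\phi(\alpha)\le\omega\phi(\delta_X)\le\phi(\delta_X)+O(\delta^{1+\theta/4}).
\]
With (\ref{eq:fano}) and subadditivity of entropy, this gives
\begin{equation}
\label{eq:coord}
\Gamma_X\le\langle\phi(\delta_X)\rangle+O\bigl(\langle\delta^{1+\theta/4}\rangle\bigr)+M^2,
\end{equation}
and likewise for $Y$.

\emph{Step 2: the error term.} Add the two inequalities and use $\phi(\delta_X)+\phi(\delta_Y)\le\phi(\delta)+\delta\log2$ to get $\Gamma\le\langle\phi(\delta)\rangle+O(M)$. Let $\xi=M/K_0(M)$, so that $\log(1/\xi)=\Gamma/M+O(1)$ and $\xi\hat K\le2M$. Call $(\bc,i)$ \emph{heavy} if $\delta>\sqrt\xi$, and let $M_h$ be the contribution of heavy pairs to $\langle\delta\rangle$. A heavy pair has $\phi(\delta)\le\frac12\delta\log(1/\xi)+O(\delta)$. For the other pairs we use the tangent at $\xi$, namely $\phi(\delta)\le\delta\log((q-1)/\xi)+\xi\log e$. Summing gives
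\[
\Gamma\le\bigl(\hat M-\tfrac12M_h\bigr)\frac\Gamma M+O(M),
\]
so $M_h=O(M^2)$. Consequently $\langle\delta^{1+\theta/4}\rangle\le M_h+\xi^{\theta/8}\hat M=O(M^2)$.

\emph{Step 3: the division of the cost.} Put $\mu_X=\langle\delta_X\rangle/M$, $\mu_Y=\langle\delta_Y\rangle/M$, and $\Lambda=\log(e(q-1)\hat K/M)$. Jensen's inequality turns (\ref{eq:coord}) into
\begin{equation}
\label{eq:jensen}
\Gamma_X/M\le\mu_X(\Lambda-\log\mu_X)+O(M),\qquad \Gamma_Y/M\le\mu_Y(\Lambda-\log\mu_Y)+O(M).
\end{equation}
Since $\Lambda\le\Gamma/M+O(1)$, it follows that $\mu_X\ge\tau-O(M)$ and $\mu_Y\ge1-\tau-O(M)$. Also $\mu_X+\mu_Y\le1+M^2$, so $(\mu_X,\mu_Y)\to(\tau,1-\tau)$ as $M\to0$. Adding the two parts of (\ref{eq:jensen}) now gives
\[
\Gamma/M\le(\mu_X+\mu_Y)\Lambda+h(\tau)+o(1).
\]
In particular $\Lambda>0$, and so $(\mu_X+\mu_Y)\Lambda\le\Lambda+O(M)$. Therefore $\Lambda\ge\Gamma/M-h(\tau)-o(1)$, which says that $\hat K\ge(1-o(1))K_0(M)$. Finally, $K^*(M)\ge\hat K-1$ and $K_0(M)\to\infty$.
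\end{IEEEproof}

\begin{rem}
\label{rem:stable}
Consider binary codes of fixed rate and vanishing error for a nonconstant binary source, and suppose that they are $(nd_1,nd_2)$-stable in the sense of~\cite{WG26}, with $0<d_1\le1$. Obtain $Y^n$ by redrawing each letter of $X^n$ with probability $d_1/2$. The two sequences are within distance $nd_1$ with probability tending to one, so $M\le d_2+o(1)$. Here $\Gamma=2H(X)$ and $\tau=\frac12$. For fixed $d_1$, the rate is therefore at least $(1-o(1))\frac{d_2}{2e}2^{2H(X)/d_2}$ as $d_2\to0$.
\end{rem}

\begin{rem}
\label{rem:regular}
A single encoder cannot always attain our bounds if the source is not regular. Let $q=2$, and let $W_1,\ldots,W_4$ be a stationary binary symmetric Markov chain with flip probability $p\in(0,\frac12)$. For $X=(W_1,W_2)$ and $Y=(W_2,W_3)$, the common part is $W_2$ and $\Gamma=2h(p)$. By the triangle inequality, a single encoder with cost $M$ for this source has cost at most $2M$ for the pair $X$, $(W_3,W_4)$. That pair has full support, so its value of $\Gamma$ is $2+2h(p)$. Theorem~\ref{thm:linear} then forces a rate $\Omega(M2^{(1+h(p))/M})$, and $1+h(p)>2h(p)$.
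\end{rem}

\section{Discussion and Conclusions}
\label{sec:disc}
We have found the optimal length exponent of block palimpsest codes under every local edit distance, from a bounded number of edits up to a vanishing number of edits per source letter. Throughout this range, the exponent is attained by leaving the common part in place, erasing the rest of the old version, and writing the rest of the new one. Neither the remaining correlation nor the availability of insertions and deletions improves it.

The source is held fixed in all of our limits, and the constants must depend on it. In the example of Section~\ref{sec:ex}, storing the source itself achieves $(1,1,p)$, so $c_0$ in (\ref{eq:outer}) grows without bound as $p\to0$. Correlation is useful at moderate rates, and we have not determined the exact achievable region there. Two further questions remain open: the leading constant of $K^*(M)$ for the Levenshtein distance, and the exponent for a single encoder when the source is not regular.

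\appendices
\section{Proof of Lemma~\ref{lem:align}}
\label{app:align}
We use induction on the number of edits, starting from $a=b=g_0$. Suppose that (\ref{eq:align}) is given and that one more edit replaces an occurrence of $u$ in $b$ by $v$.

If the occurrence lies within some $g_i=g'ug''$, split this factor into $g'$ and $g''$, and insert the new pair $(u,v)$ between them. Otherwise, extend the occurrence to include all of any factor $v_l$ that it partly covers. It then forms a stretch $g'v_ig_i\cdots v_kg''$ with $i\le k$, where $g'$ is a suffix of $g_{i-1}$ and $g''$ is a prefix of $g_k$. Replace pairs $i$ through $k$ by a single pair, consisting of $g'u_ig_i\cdots u_kg''$ and the edited stretch.

In both cases $j$ grows by at most one. Only symbols of the occurrence of $u$ leave the common factors, so $\sum_i\ell(u_i)$ grows by at most $\ell(u)\le w$. Those symbols are removed from $b$, so $\sum_i\ell(v_i)$ grows by at most $\ell(v)\le w$.

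\section{Proof of Lemma~\ref{lem:contraction}}
\label{app:contraction}
Let $P$ be the law of $(X^n,Y^n)$ given $\bc$, with marginals $P_X,P_Y$, and let $\KL$ denote relative entropy. We first show that every distribution $Q\ll P$ satisfies
\begin{equation}
\label{eq:kl}
\KL(Q_X\|P_X)+\KL(Q_Y\|P_Y)\le(2-\theta)\,\KL(Q\|P).
\end{equation}

Let $n=1$, so that the support of $P$ is a connected bipartite graph. On signed measures $\nu$ of total mass zero on this support, consider the linear map
\[
\nu\mapsto(\nu-\nu_XP_{Y|X},\ \nu-\nu_YP_{X|Y}).
\]
If $\nu$ is in its kernel, then $\nu/P$ is a function of $x$ alone and also of $y$ alone. It is then constant by connectedness, and so it is zero. The map is thus injective on a finite-dimensional space, and for some constant $c_3>0$,
\[
\|Q-P\|_1^2\le c_3\bigl(\|Q-Q_XP_{Y|X}\|_1^2+\|Q-Q_YP_{X|Y}\|_1^2\bigr).
\]
By the chain rule and Pinsker's inequality,
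\begin{align*}
2\,\KL(Q\|P)-\KL(Q_X\|P_X)-\KL(Q_Y\|P_Y)&=\KL(Q\|Q_XP_{Y|X})+\KL(Q\|Q_YP_{X|Y})\\
&\ge\frac{\log e}{2c_3}\|Q-P\|_1^2\ \ge\ \frac{p_{\min}}{2c_3}\KL(Q\|P).
\end{align*}
Here $p_{\min}$ is the least positive value of $P$, and the last step bounds relative entropy by the $\chi^2$ divergence. Taking the smallest constant over the finitely many components, and reducing it to at most $1$, gives (\ref{eq:kl}) for $n=1$.

For general $n$, $P$ is a product of single-letter laws $P^{(i)}$. The chain rule and convexity give
\[
\KL(Q_X\|P_X)\le\sum_{i=1}^n\E_Q\,\KL\bigl(Q_{X_i|X^{i-1},Y^{i-1}}\,\big\|\,P^{(i)}_X\bigr),
\]
and similarly for $Y$. Apply the single-letter inequality to $Q_{X_i,Y_i|X^{i-1},Y^{i-1}}$ and sum over $i$ by the chain rule. This proves (\ref{eq:kl}).

To obtain (\ref{eq:gk}), let $Q$ be $P$ conditioned on a value of $U$, and average over $U$ and $\bc$. This gives
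\[
I(U;X^n|C^n)+I(U;Y^n|C^n)\le(2-\theta)H(U|C^n),
\]
which rearranges to (\ref{eq:gk}) because $C^n$ is a function of either sequence. To obtain (\ref{eq:sse}), assume $P(F\times G)>0$ and let $Q$ be $P$ conditioned on $F\times G$. Then $\KL(Q\|P)=-\log P(F\times G)$, while $\KL(Q_X\|P_X)\ge-\log P_X(F)$ and $\KL(Q_Y\|P_Y)\ge-\log P_Y(G)$.

\end{document}
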